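\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rep}{\mathrm{IRep}}
\newcommand{\lr}{\leftrightarrow}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{An Optimal Exponential Mechanism for Interactive Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
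We construct a counterpart of the exponential mechanism for interactive differential privacy. An adversary chooses queries adaptively, and the mechanism must answer so as to maximize an arbitrary sensitivity-$1$ score of the whole transcript. The benchmark is the largest score that a public prior strategy reaches with probability $e^{-d}$ against every adversary. We give a $\rho$-zCDP mechanism with error $O(d^2/\rho)$, regardless of the number $T$ of rounds. We also prove matching lower bounds. For large $d$ and $T\ge d$, the optimal error is $\Theta(\min\{d\sqrt{T/\rho},\,d^2/\rho\})$ under zCDP and $\Theta(dT/\eps)$ under pure DP, and we determine it for $(\eps,\delta)$-DP as well. Thus unlimited interaction squares the error of the exponential mechanism under zCDP, and makes it unbounded under pure DP. As an application, an interactive representation dimension characterizes the private sample complexity of interactive statistical tasks up to a polynomial, with no dependence on $T$.
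\end{abstract}

\section{Introduction}

\subsection{Differential Privacy}

Differential privacy limits how much the output of an analysis can depend on one person's data. Let $\cX$ be a set of datasets with a symmetric neighboring relation. In the standard example, $\cX=\cZ^n$ and neighbors differ in one record. A real function on $\cX$ has \emph{sensitivity} $\lambda$ if it changes by at most $\lambda$ between neighbors. All logarithms are natural.

\begin{definition}[Differential privacy \cite{DMNS,DKMMN}, zCDP \cite{BS}]\label{def.dp}
A mechanism $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(x)\in\cE]\le e^\eps\Pr[\cM(x')\in\cE]+\delta$ for all neighbors $x,x'$ and all events $\cE$. The case $\delta=0$ is \emph{pure DP}, or $\eps$-DP. The mechanism is \emph{$\rho$-zCDP} if $D_\alpha(\cM(x)\|\cM(x'))\le\rho\alpha$ for all neighbors and all $\alpha>1$, where $D_\alpha(P\|P')=\frac1{\alpha-1}\log\E_{P'}[(P/P')^\alpha]$.
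\end{definition}

\subsection{The Exponential Mechanism}

For noninteractive problems there is one general method of designing private mechanisms.

\begin{theorem}[\cite{MT}]\label{thm.mt}
Let $u(\cdot,y)$ have sensitivity $1$ for every outcome $y$, and let $\pi$ be a distribution on outcomes. Sampling $y$ with probability proportional to $\pi(y)e^{\eps u(x,y)/2}$ is $\eps$-DP. If $\Pr_{y\sim\pi}[u(x,y)\ge v]\ge e^{-d}$, then the sample has score at least $v-2(d+\log(1/\beta))/\eps$ with probability at least $1-\beta$.
\end{theorem}

So if a blind guess succeeds with probability $e^{-d}$, a private mechanism succeeds up to error $O(d/\eps)$, or $O(d/\sqrt\rho)$ under zCDP. Packing arguments give a converse \cite{HT}. Beimel, Nissim, and Stemmer \cite{BNS} combined the two directions to characterize pure private learning by the \emph{representation dimension}, which is essentially the best $d$ over all priors.

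\subsection{Interactive Mechanisms and Their Composition}

An interactive mechanism must answer each query before it sees the next. Fix finite sets of queries and answers, and a number $T$ of rounds. A \emph{history} is a sequence $h_t=(q_1,a_1,\dots,q_t,a_t)$ with $0\le t\le T$. A \emph{transcript} $\tau$ is a history with $t=T$.

\begin{definition}[Interactive mechanisms]
A \emph{strategy} $\cS$ specifies a distribution $\cS(\cdot\mid h,q)$ on answers for every history $h$ and next query $q$. An \emph{adversary} $\cA$ chooses each query as a function of the history. Its \emph{view} $\cA\lr\cS$ is the distribution of the resulting transcript. An \emph{interactive mechanism} $\cM$ assigns a strategy $\cM(x)$ to each dataset. It satisfies a privacy definition if $x\mapsto(\cA\lr\cM(x))$ does for every $\cA$.
\end{definition}

Conditioning on the history shows that this covers mechanisms with secret state. Randomized adversaries give no additional power \cite{VW,VZ}.

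The composition of interactive mechanisms is well understood. Vadhan and Wang \cite{VW}, Lyu \cite{Lyu}, and Vadhan and Zhang \cite{VZ} showed that the noninteractive composition bounds survive when queries are interleaved. Haney et al.\ \cite{Haney} proved the same for the privacy filters and odometers introduced in \cite{RRUV}, and Henzinger, Safavi, and Vadhan \cite{HSV} allowed dataset updates. A main tool in these works is that, on a \emph{fixed pair} of datasets, an $(\eps,\delta)$-DP interactive mechanism is a postprocessing of an $(\eps,\delta)$-DP noninteractive one. Since the simulation depends on the pair, it shows how to account for interactive mechanisms, but not how to design them.

The general design method has been to run a private mechanism in every round. Its cost grows like $\sqrt T$, even for exponential mechanisms under optimal accounting \cite{DDR}. The known ways around this cost use special structure:
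\begin{itemize}
\item The sparse vector technique and its descendants need most answers to be predictable \cite{DNRRV,HR,CL}.
\item Online factorization needs linear queries \cite{NTU}.
\item The repeated exponential mechanism of Gupta et al.\ \cite{GLMRT}, like individual accounting \cite{FZ}, needs each person's influence, summed over the rounds, to be bounded.
\end{itemize}
Zhang et al.\ \cite{ZPSZW} view one action of a KL-regularized policy as an exponential mechanism, and pay $\sqrt T$ for $T$ actions. On the negative side, adaptivity is known to be costly for particular query families \cite{BSU} and for prediction from experts, where it also separates pure from approximate DP \cite{AFKT}. To our knowledge, no analogue of Theorem~\ref{thm.mt} with error independent of $T$ was known, nor was the optimal error for general scores.

\subsection{Our Results on the Interactive Exponential Mechanism}

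We keep the hypotheses of Theorem~\ref{thm.mt} and replace outcomes by transcripts.

\begin{definition}[Interactive tasks]
A \emph{task} consists of a set of datasets, a strategy $\pi$ called the \emph{prior}, and a score $u(x,\tau)$ that has sensitivity $1$ for every transcript $\tau$. For $d\ge1$, let
\[
\OPT_d(x)=\max\Big\{v:\ \Pr_{\tau\sim\cA\lr\pi}[u(x,\tau)\ge v]\ge e^{-d}\text{ for every }\cA\Big\}.
\]
A mechanism $\cM$ has \emph{error} $E$ with failure probability $\beta$ if, for every $x$ and $\cA$,
\[
\Pr_{\tau\sim\cA\lr\cM(x)}[u(x,\tau)\ge\OPT_d(x)-E]\ge1-\beta .
\]
When $\beta$ is not mentioned, it is $1/3$.
\end{definition}

The lucky coin tosses of $\pi$ may depend on the adversary, so one cannot simply apply Theorem~\ref{thm.mt} to select a deterministic strategy in advance. For example, a prior that guesses the round of the first above-threshold query succeeds with probability $1/(T+1)$ against every adversary, although no single guess succeeds against all of them.

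\begin{theorem}[Interactive exponential mechanism]\label{thm.main}
For every task, $d\ge1$, and $\rho,\beta\in(0,1]$, there is a $\rho$-zCDP interactive mechanism with failure probability $\beta$ and error
\[
O\!\left(\frac{(d+\log(1/\beta))^2}{\rho}\right).
\]
The constant is absolute. It does not depend on the number of rounds, queries, answers, or datasets.
\end{theorem}

The score need not decompose over rounds or over individuals, and every answer may depend on the data. For instance, let $\pi$ be a public language model, and let $u$ be the sum of $n$ people's ratings, each in $[0,1]$, of a finished conversation. Suppose that against every user some nonprivate policy stays within KL divergence $k\ge1$ of $\pi$, and reaches average rating $r$ with probability $1/2$. By \eqref{eq.change} below, $\OPT_{2k+2}(x)\ge rn$. A private policy therefore reaches $r-O(k^2/(\rho n))$, however long the conversation is.

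Our second theorem shows that the square cannot be removed, and that zCDP cannot be replaced by pure DP.

\begin{theorem}[Optimal error]\label{thm.opt}
There are constants $c_0,d_0>0$ with the following property. Let $T\ge d\ge d_0$, let $\eps,\rho\in(0,1]$, and let $0<\delta\le c_0\eps^4$. The smallest error that can be guaranteed for all $T$-round tasks is
\begin{enumerate}
\item $\Theta\big(\min\{d\sqrt{T/\rho},\ d^2/\rho\}\big)$ under $\rho$-zCDP;
\item $\Theta(dT/\eps)$ under $\eps$-DP;
\item $\Theta\Big(\min\Big\{\dfrac{dT}{\eps},\ \dfrac{d\sqrt{T\log(1/\delta)}}{\eps},\ \dfrac{d^2\log(1/\delta)}{\eps^2}\Big\}\Big)$ under $(\eps,\delta)$-DP.
\end{enumerate}
The lower bounds hold even when $\cX=\cZ^n$, for a finite $\cZ$ and sufficiently large $n$, and $u(x,\tau)=\sum_i u_0(x_i,\tau)$ with $u_0\in[0,1]$.
\end{theorem}

If $E_1=d/\sqrt\rho$ denotes the noninteractive guarantee, the first bound reads $E_1\cdot\min\{\sqrt T,E_1\}$. Paying for each round is optimal for the first $E_1^2$ rounds, and all further rounds cost only a constant factor. The second bound is entirely an effect of interaction: against any one adversary known in advance, Theorem~\ref{thm.mt} gives error $O(d/\eps)$.

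Finally, we obtain an interactive analogue of the characterization in \cite{BNS}.

\begin{definition}[Statistical tasks]
A \emph{statistical task} is a loss $\ell(\cD,\tau)$, where $\cD$ ranges over distributions on a finite set $\cZ$. We require $\ell(\cdot,\tau)$ to be convex, and $1$-Lipschitz in total variation distance. A mechanism on $\cZ^n$ is \emph{$\mu$-accurate} if, for all $\cD$ and $\cA$, it achieves $\ell(\cD,\tau)\le\mu$ with probability at least $2/3$ on $x\sim\cD^n$. The \emph{interactive representation dimension} is
\[
\Rep_\mu=\inf_\pi\ \sup_{\cD,\cA}\ \log\frac{1}{\Pr_{\tau\sim\cA\lr\pi}[\ell(\cD,\tau)\le\mu]} .
\]
\end{definition}

Examples include the maximum or average error on adaptive statistical queries and, after scaling, the excess risk of adaptive decisions under any bounded loss.

\begin{theorem}[Sample complexity]\label{thm.rep}
Fix a statistical task and $\gamma,\eps,\rho\in(0,1]$, and let $d=1+\Rep_\mu$.
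\begin{enumerate}
\item If a $\mu$-accurate mechanism on $n$ records is $\eps$-DP, then $d=O(1+\eps n)$. If it is $\rho$-zCDP, then $d=O(1+\rho n^2)$.
\item If $d<\infty$, there is a $(\mu+\gamma)$-accurate $\rho$-zCDP mechanism with $n=O(d^2/(\gamma\rho)+d/\gamma^2)$, and a $(\mu+\gamma)$-accurate $\eps$-DP mechanism with $n=\mathrm{poly}(d,1/\gamma)/\eps$.
\end{enumerate}
\end{theorem}

The pure DP bound is consistent with Theorem~\ref{thm.opt} because here the permitted error $\gamma n$ grows with the dataset.

\subsection{Proof Strategy}

We give each history a soft value, computed by backward induction against the worst adversary. Each answer is drawn from an exponential mechanism applied to the values of the possible next histories. This is a worst-case form of the soft Bellman recursion from maximum causal entropy \cite{ZBD}. Our contribution is its privacy analysis.

If the adversary always played optimally on both neighboring datasets, the normalizing constants would telescope, and the whole interaction would cost as much as one exponential mechanism. Privacy is lost only when a suboptimal query raises the value. We call this increase the \emph{slack}.

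Suppose the values have sensitivity $\lambda$. For a fixed pair of neighbors, we cut the interaction into \emph{epochs} that each contain slack $\lambda$. Every epoch is an interactive mechanism with privacy loss at most $3\lambda$, whatever its length. Slack also makes a transcript less likely relative to the prior, so the total slack is typically $O(d)$. Composing $O(d/\lambda)$ epochs gives $\rho\approx\lambda d$, and the error is about $d/\lambda\approx d^2/\rho$. As in \cite{VZ,Haney}, the decomposition depends on the pair and appears only in the analysis. A related square-root estimate, for the martingale parts of uniformly close semimartingales, is due to Barlow and Protter \cite{BP}.

For the lower bound, the mechanism must steer a random walk by slightly biasing its answers. A neighboring dataset perturbs every step of the walk. The next query cancels the effect of each perturbation by supplying a little slack, so the score keeps sensitivity $1$. A fingerprinting test, in the spirit of \cite{BUV}, then detects the perturbations.

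\section{The Interactive Exponential Mechanism}

\subsection{Preliminaries}

For a strategy $\cS$, write $\cS[h_t]=\prod_{i\le t}\cS(a_i\mid h_{i-1},q_i)$. This is the probability of $h_t$ against any adversary consistent with $h_t$. Choosing a strategy at random before the interaction gives another strategy, and averages the numbers $\cS[h]$. In these coordinates the strategies form a compact convex set.

On a finite space, the pairs of distributions that satisfy either condition of Definition~\ref{def.dp} form a closed convex set. We refer to its convexity as \emph{joint convexity}. We use the following facts from \cite{BS}:
\begin{itemize}
\item Adding $N(0,1/\rho)$ noise to a function of sensitivity $1$ is $(\rho/2)$-zCDP.
\item $\eps$-DP implies $(\eps^2/2)$-zCDP, and zCDP parameters add under adaptive composition.
\item $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. It also implies $\KL(\cM(x)\|\cM(x'))\le\rho k^2$ for datasets at distance $k$.
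\end{itemize}
Finally, for every event $\cE$, the data processing inequality gives
\begin{equation}\label{eq.change}
P(\cE)\log\frac1{P'(\cE)}\le\KL(P\|P')+\log2 .
\end{equation}

\subsection{Potentials}

Fix a prior $\pi$. The strategies that we construct never produce a history with $\pi[h]=0$, so we ignore such histories in likelihood ratios.

\begin{definition}[Admissible potentials]
A \emph{potential} is a real function $\Phi(x,h)$ of a dataset and a history. It determines normalizers and a \emph{tilted strategy}:
\begin{align*}
\Psi(x,h,q)&=\log\E_{a\sim\pi(\cdot\mid h,q)}\,e^{\Phi(x,hqa)},\\
P_x(a\mid h,q)&=\pi(a\mid h,q)\,e^{\Phi(x,hqa)-\Psi(x,h,q)} .
\end{align*}
The potential is \emph{$\lambda$-admissible} if every $\Phi(\cdot,h)$ has sensitivity $\lambda$, and $\Psi(x,h,q)\ge\Phi(x,h)$ for all $x,h,q$.
\end{definition}

For an admissible potential, every $\Psi(\cdot,h,q)$ also has sensitivity $\lambda$. Hence each round of $P_x$, given the history, is $2\lambda$-DP.

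Along a transcript, write $\Phi_t=\Phi(x,h_t)$ and $\Psi_t=\Psi(x,h_{t-1},q_t)$. The \emph{slack} of round $t$ is $c_t=\Psi_t-\Phi_{t-1}\ge0$. With $C_t=c_1+\dots+c_t$, multiplying the conditional probabilities gives
\begin{equation}\label{eq.tele}
\frac{P_x[h_t]}{\pi[h_t]}=\exp(\Phi_t-\Phi_0-C_t).
\end{equation}

\begin{lemma}\label{lem.value}
Let $\Phi(\cdot,\tau)$ be given, with sensitivity $\lambda$, for every transcript $\tau$. Extend it to shorter histories by the backward recursion
\begin{equation}\label{eq.rec}
\Phi(x,h)=\min_q\Psi(x,h,q).
\end{equation}
Then $\Phi$ is $\lambda$-admissible, and it takes values in $[0,R]$ if it does so on transcripts. Moreover, suppose that $\Pr_{\cA\lr\pi}[\Phi(x,\tau)\ge w]\ge e^{-d}$ for every $\cA$. Then for every $\cA$ and $b\in(0,1)$,
\[
\Pr_{\cA\lr P_x}\big[\Phi(x,\tau)\le w-d-\log(1/b)\big]\le b .
\]
\end{lemma}

\begin{proof}
The operations $\min$ and $\log\E\exp$ preserve sensitivity and range, and $\Psi\ge\Phi$ holds by construction. Against the adversary that always picks a minimizing query in \eqref{eq.rec}, we have $e^{\Phi_0}=\E_{\cA\lr\pi}\,e^{\Phi(x,\tau)}\ge e^{w-d}$. By \eqref{eq.tele}, every transcript therefore satisfies $P_x[\tau]\le\pi[\tau]e^{\Phi(x,\tau)-w+d}$. This is at most $b\,\pi[\tau]$ on the event in question.
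\end{proof}

\subsection{The Mechanism}

Rare transcripts can have very large slack. To protect them, we mix in the prior with a small weight. The following theorem is proved in Section~\ref{sec.privacy}.

\begin{theorem}[Privacy of tilted strategies]\label{thm.privacy}
There is a constant $A_0\ge1$ such that the following holds. Let $\Phi$ be $\lambda$-admissible with values in $[0,R]$. Let $b\in(0,1)$, and suppose that $B=R+\log(1/b)$ satisfies $1\le B\le1/\lambda$. Then the interactive mechanism
\[
x\mapsto Q_x=\frac{P_x+b\,\pi}{1+b}
\]
is $(A_0\lambda B)$-zCDP.
\end{theorem}

\begin{algorithm}
\DontPrintSemicolon
\caption{Interactive exponential mechanism on dataset $x$}\label{alg.iem}
$b\gets\beta/3$, \ $R\gets d+\log(1/b)$, \ $B\gets R+\log(1/b)$, \ $\lambda\gets\rho/(2A_0B)$\;
$v\gets\OPT_d(x)-\sqrt{2\log(2/b)/\rho}+N(0,1/\rho)$\;
Let $\Phi(x,\tau)$ be $R+\lambda(u(x,\tau)-v)$ clipped to $[0,R]$, and extend it by \eqref{eq.rec}\;
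With probability $b/(1+b)$, answer all queries using $\pi$; otherwise answer all queries using $P_x$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
We use Algorithm~\ref{alg.iem}. The choice of $v$ is $(\rho/2)$-zCDP. For each fixed $v$, the rest is $(\rho/2)$-zCDP by Lemma~\ref{lem.value} and Theorem~\ref{thm.privacy}. Composition gives $\rho$-zCDP.

With probability at least $1-b$, we have
\[
\OPT_d(x)-2\sqrt{2\log(2/b)/\rho}\le v\le\OPT_d(x).
\]
In that case Lemma~\ref{lem.value} applies with $w=R$. So under $P_x$, with probability at least $1-b$, we have $\Phi(x,\tau)>0$, which means $u(x,\tau)>v-R/\lambda$. The prior is used with probability at most $b$. The failure probability is thus at most $3b=\beta$, and the error is at most $2A_0RB/\rho+2\sqrt{2\log(2/b)/\rho}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm.opt}]
Apply Lemma~\ref{lem.value} to $\Phi(x,\tau)=\lambda u(x,\tau)$ with $w=\lambda\OPT_d(x)$. The mechanism $x\mapsto P_x$ has error $(d+\log3)/\lambda$. By composition over rounds, it is $2\lambda T$-DP and $2\lambda^2T$-zCDP. This gives the bounds $O(dT/\eps)$ and $O(d\sqrt{T/\rho})$, and Theorem~\ref{thm.main} gives $O(d^2/\rho)$. For $(\eps,\delta)$-DP, use either the pure DP bound or the zCDP bounds with $\rho=\eps^2/(16\log(1/\delta))$.
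\end{proof}

\section{Privacy Analysis for zCDP}\label{sec.privacy}

Fix a $\lambda$-admissible potential, neighbors $x,x'$, and an adversary. We identify each strategy with the view that it induces, and mark quantities belonging to $x'$ with a prime. The privacy loss of the tilted strategy after $t$ rounds is
\[
L_t=\log\frac{P_x[h_t]}{P_{x'}[h_t]}=\sum_{i\le t}\big((\Phi_i-\Phi'_i)-(\Psi_i-\Psi'_i)\big).
\]

\subsection{Epochs}

Let $\sigma_0=0$. For $k\ge1$, let $\sigma_k$ be the largest $t\in\{0,\dots,T\}$ with $C_t+C'_t<k\lambda$. The slacks are nonnegative, and those of round $t+1$ are determined by $h_t$, so each $\sigma_k$ is a stopping time. The $k$th \emph{epoch} consists of the rounds $\sigma_{k-1}<t\le\sigma_k$. It may be empty.

\begin{lemma}\label{lem.epoch}
For an integer $K\ge1$, let $L^*_K=\max_{t\le\sigma_K}|L_t|$. Under both $P_x$ and $P_{x'}$, and for all $p\ge1$,
\[
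\big(\E[(L^*_K)^p]\big)^{1/p}=O\big(\lambda\sqrt{Kp}+K\lambda^2\big).
\]
\end{lemma}

\begin{proof}
If rounds $s\le t$ lie in the same epoch, then $\sum_{i=s+1}^t(c_i+c'_i)<\lambda$. Telescoping gives
\begin{equation}\label{eq.epoch}
|L_t-L_{s-1}|=\Big|(\Phi_t-\Phi'_t)-(\Psi_s-\Psi'_s)-\sum_{i=s+1}^t(c_i-c'_i)\Big|\le3\lambda .
\end{equation}
The slack of round $s$, which could be large, does not appear here.

In particular, $X_k=L_{\sigma_k}-L_{\sigma_{k-1}}$ satisfies $|X_k|\le3\lambda$. Under $P_x$ the process $e^{-L_t}$ is a martingale, so optional stopping gives $\E[e^{-X_k}\mid h_{\sigma_{k-1}}]=1$. Let $m_k=\E[X_k\mid h_{\sigma_{k-1}}]$. Jensen's inequality and Hoeffding's lemma yield
\[
e^{-m_k}\le1\le e^{-m_k+9\lambda^2/2},
\]
so $0\le m_k\le9\lambda^2/2$. Using \eqref{eq.epoch} for rounds inside an epoch, we get
\[
L^*_K\le3\lambda+\tfrac92K\lambda^2+\max_{k\le K}\Big|\sum_{i\le k}(X_i-m_i)\Big| .
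\]
By the maximal Azuma--Hoeffding inequality, the last term exceeds $y$ with probability at most $2\exp(-y^2/(18K\lambda^2))$. Integrating this tail proves the claim under $P_x$. The epochs are symmetric in $x$ and $x'$, so the claim also holds under $P_{x'}$.
\end{proof}

\subsection{Mixing with the Prior}

The number of epochs has no fixed bound. However, when both slacks are large, the transcript is unlikely under both tilted strategies, and the common component $b\,\pi$ hides the difference between them.

\begin{proof}[Proof of Theorem~\ref{thm.privacy}]
Let $F=P_x[\tau]/\pi[\tau]$, $F'=P_{x'}[\tau]/\pi[\tau]$, and $G=\max\{F,F'\}$. The privacy loss of the mixture is
\[
W=\log\frac{Q_x[\tau]}{Q_{x'}[\tau]}=\log\frac{F+b}{F'+b}.
\]
Partition the transcripts into $\cE_0=\{G>b\}$ and $\cE_j=\{be^{-j}<G\le be^{1-j}\}$ for $j\ge1$.

\emph{Step 1: mixing damps the loss.} The derivative of $y\mapsto\log(e^y+b)$ is at most $\min\{1,G/b\}$ between $\log F$ and $\log F'$. Thus $|W|\le\min\{1,G/b\}\,|L_T|$. Also $|W|\le\log(1+G/b)\le\min\{2B,G/b\}$, since $G\le e^R$ by \eqref{eq.tele}. For every $j\ge0$, it follows that
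\begin{equation}\label{eq.damp}
|W|\le e^{1-j}\min\{|L_T|,2B\}\qquad\text{on }\cE_j .
\end{equation}

\emph{Step 2: the truncated loss is reached within few epochs.} Take a transcript in $\cE_j$. By \eqref{eq.tele}, $be^{-j}<G\le\exp(R-\min\{C_T,C'_T\})$, so $\min\{C_T,C'_T\}<B+j$.

Let $t$ be the first round with $|L_t|\ge2B$, or $t=T$ if there is none. One round changes the loss by at most $2\lambda$, so
\[
\min\{|L_T|,2B\}\le|L_t|\le2B+2\lambda .
\]
By \eqref{eq.tele}, $|C_t-C'_t|\le|L_t|+2\lambda\le6B$. Therefore
\[
C_t+C'_t\le2\min\{C_T,C'_T\}+6B<8(B+j).
\]
Hence $t\le\sigma_{K_j}$ for $K_j=\lceil8(B+j)/\lambda\rceil$. With \eqref{eq.damp}, this gives $|W|\le e^{1-j}L^*_{K_j}$ on $\cE_j$.

\emph{Step 3: moments.} We have $K_j\lambda^2\le9\lambda B(1+j)$ and $\lambda B\le1$. By Lemma~\ref{lem.epoch}, the $p$-norm of $L^*_{K_j}$ is at most $A(1+j)\sqrt{\lambda Bp}$ under both tilted strategies, for an absolute constant $A$. On $\cE_j$ we have $F'+b\le2e^jG$, and so $Q_{x'}\le2e^j(P_x+P_{x'})$. For $p\ge2$ we have $j-jp\le-jp/2$, and thus
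\begin{align*}
\E_{Q_{x'}}|W|^p&\le\sum_{j\ge0}4e^je^{(1-j)p}\Big(A(1+j)\sqrt{\lambda Bp}\Big)^p\\
&\le4\Big(eA\sqrt{\lambda Bp}\,\sum_{j\ge0}(1+j)e^{-j/2}\Big)^p .
\end{align*}
So the $p$-norm of $W$ under $Q_{x'}$ is $O(\sqrt{\lambda Bp})$ for all $p\ge2$.

By the moment characterization of subgaussian variables \cite[Proposition 2.5.2 and Lemma 2.6.8]{Ver}, there is an absolute constant $A'$ such that
\[
\E_{Q_{x'}}e^{\alpha W}\le\exp(\alpha\,\E_{Q_{x'}}W+A'\alpha^2\lambda B)\qquad\text{for all }\alpha .
\]
Since $\E_{Q_{x'}}W=-\KL(Q_{x'}\|Q_x)\le0$, we obtain $D_\alpha(Q_x\|Q_{x'})\le2A'\lambda B\alpha$ for $\alpha\ge2$. For $1<\alpha<2$, monotonicity in the order gives $D_\alpha\le D_2\le4A'\lambda B\alpha$.
\end{proof}

\section{Lower Bounds for zCDP, Pure DP, and Approximate DP}

One family of tasks gives all three lower bounds. Throughout this section, $T\ge d\ge d_0$ for a sufficiently large constant $d_0$, and
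\[
s=\sqrt{dT}/20,\qquad\omega=2\pi/m .
\]
The integer $m$ will be chosen later so that
\begin{equation}\label{eq.omega}
\omega T\le s .
\end{equation}
In particular, $\omega\le1/20$.

\subsection{The Hard Task}

A query is a pair $(c,\theta)\in\{0,1,2\}\times\mathbb Z_m$, which we view as a gift and a direction. An answer is a direction $a\in\mathbb Z_m$. The prior answers uniformly and independently. Along a transcript, let
\[
z_t=a_t-\theta_t,\qquad S_t=\sum_{i\le t}\cos(\omega z_i),\qquad Y_t=\frac{S_t}{\omega}+\sum_{i\le t}c_i ,
\]
and define
\[
U(\tau)=\min\Big\{Y_T,\ \frac{10s}{\omega}+\min_{0\le t\le T}Y_t\Big\}.
\]
Thus $U$ is large when the walk $Y$ ends high and never falls far below zero.

The dataset is a secret dictionary that says what each query means. A \emph{relabeling} $g$ specifies a permutation $g_h$ of the queries for every history $h$ of length less than $T$. It acts on a history by replacing each $q_t$ with $g_{h_{t-1}}(q_t)$ and keeping the answers. These maps form a finite group. For a strategy $\cS$, the formula $(\cS\circ g)[h]=\cS[gh]$ defines the strategy that translates each query and forwards it to $\cS$. This is an interactive postprocessing in the sense of \cite{Haney}.

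For each relabeling $g$ there is a dataset $x_g$, namely the integer vector
\[
x_g(\tau)=\lfloor U(g\tau)/5\rfloor
\]
indexed by transcripts. Two datasets are neighbors if they differ by at most $1$ in every coordinate, and the score is $u(x,\tau)=x(\tau)$. Section~\ref{sec.records} converts this task to the standard neighboring relation.

\begin{lemma}\label{lem.optlb}
For every $g$, we have $\OPT_d(x_g)\ge9s/(5\omega)-1$.
\end{lemma}

\begin{proof}
Let $\tau\sim\cA\lr\pi$. For every $\cA$, the variables $z_1,\dots,z_T$ of the transcript $g\tau$ are independent and uniform. Gifts are nonnegative, so $U(g\tau)\ge9s/\omega$ on the event
\[
\cE=\{S_T\ge9s\text{ and }\min\nolimits_tS_t\ge-s\}.
\]
Let $\nu$ be the product distribution in which $z_t=z$ has probability $(1+\sqrt{d/T}\cos(\omega z))/m$. Each coordinate has $\chi^2$-divergence $d/(2T)$ from uniform, so $\nu$ has KL divergence at most $d/2$ from uniform.

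Under $\nu$, the sum $S_t$ has mean $10st/T$ and variance at most $t$. Kolmogorov's maximal inequality gives $\nu(\cE)\ge1-T/s^2\ge3/4$. By \eqref{eq.change}, the uniform probability of $\cE$ is at least $\exp(-\frac43(d/2+\log2))\ge e^{-d}$.
\end{proof}

\subsection{Symmetrization}

Suppose that a private mechanism $\cM$ has error at most $s/(10\omega)$ on this task. Call two distributions \emph{close} if they satisfy Definition~\ref{def.dp} with the parameters of $\cM$. Averaging over a uniformly random relabeling $g$, define the strategy
\[
\cK[h]=\E_g\,\cM(x_g)[g^{-1}h].
\]

\begin{lemma}\label{lem.sym}
The following hold for every adversary.
\begin{enumerate}
\item $\cK$ achieves $U(\tau)\ge8s/\omega$ with probability at least $2/3$.
\item If a relabeling $f$ satisfies $|U(f\tau)-U(\tau)|\le5$ for all $\tau$, then the views of $\cK$ and $\cK\circ f$ are close.
\end{enumerate}
\end{lemma}

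\begin{proof}
Condition on $g$. When the adversary's transcript is $\tau$, the mechanism $\cM(x_g)$ sees the transcript $g^{-1}\tau$, whose score is $\lfloor U(\tau)/5\rfloor$. By Lemma~\ref{lem.optlb}, with probability at least $2/3$ this score is at least
\[
\frac{9s}{5\omega}-1-\frac{s}{10\omega}\ge\frac{8s}{5\omega},
\]
where we used $s/\omega\ge T\ge10$.

For the second claim, substituting $fg$ for $g$ gives $\cK[f\tau]=\E_g\,\cM(x_{fg})[g^{-1}\tau]$. The datasets $x_{fg}$ and $x_g$ are neighbors for every $g$, so joint convexity applies.
\end{proof}

We next construct relabelings that rotate the direction in every round but barely change $U$. For $\xi\in\{\pm1\}^T$, define $f_\xi$ recursively. Given $h_{t-1}$, let
\[
\Delta_{t-1}=Y_{t-1}(h_{t-1})-Y_{t-1}(f_\xi h_{t-1}).
\]
If every gift in $h_{t-1}$ equals $1$, the permutation at $h_{t-1}$ is
\[
(c,\theta)\mapsto\big((c+\sgn\Delta_{t-1})\bmod3,\ \theta-\xi_t\big).
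\]
Otherwise it is the identity.

\begin{lemma}\label{lem.gentle}
For all $\xi$ and $\tau$, we have $|U(f_\xi\tau)-U(\tau)|\le5$.
\end{lemma}

\begin{proof}
Changing $z_t$ by $1$ changes $\cos(\omega z_t)/\omega$ by at most $1$. As long as $c_1=\dots=c_t=1$, we therefore have $|\Delta_t|\le|\Delta_{t-1}-\sgn\Delta_{t-1}|+1$. By induction, $|\Delta_t|\le2$. The first round with $c_t\ne1$ changes $\Delta$ by at most $3$, and later rounds do not change it. So $|\Delta_t|\le5$ for all $t$, which implies the claim.
\end{proof}

\subsection{The Test}

Draw $\xi\in\{\pm1\}^T$ and $\theta\in\mathbb Z_m^T$ uniformly and independently, and ask the queries $(1,\theta_1),\dots,(1,\theta_T)$. Let $\mathsf P_1$ be the law of $(\xi,\theta,a)$ when $\cK$ answers, and let $\mathsf P_0$ be its law when $\cK\circ f_\xi$ answers. By Lemmas~\ref{lem.sym} and~\ref{lem.gentle} and joint convexity, $\mathsf P_1$ and $\mathsf P_0$ are close. We write $\E_1$ and $\E_0$ for their expectations.

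\begin{lemma}\label{lem.test}
Let $0<\eta\le1/2$ and $\kappa=\eta\sin\omega$. There is a positive function $\Lambda(\xi,\theta,a)$ such that
\[
\E_0\Lambda=1,\qquad\E_1\log\Lambda\ge\kappa s-\eta^2T,\qquad\E_1\Lambda\ge e^{\kappa s/2},\qquad\E_1\Lambda^2\le e^{16\kappa s+\eta^2T}.
\]
\end{lemma}

\begin{proof}
Compute $z_t$ and $S_t$ from $(\theta,a)$. Let $\sigma$ be the first round with $S_t\ge7s$ or $S_t<-3s$, or $T$ if there is none. Then $-4s\le S_\sigma\le8s$ always. Define
\[
\zeta_t=\xi_t\sin\big(\omega(a_t-\theta_t+\xi_t)\big),\qquad\Lambda=\prod_{t\le\sigma}(1+\eta\zeta_t).
\]

\emph{Under $\mathsf P_0$.} In round $t$, the strategy $\cK$ receives the direction $\theta_t-\xi_t$ and a gift determined by earlier rounds. Given those rounds, $\xi_t$ is uniform and independent of the pair $(\theta_t-\xi_t,a_t)$. So $\zeta_t$ has conditional mean zero, and $\E_0\Lambda=1$ by optional stopping.

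\emph{Under $\mathsf P_1$.} Here $Y_t=S_t/\omega+t$. By \eqref{eq.omega}, the event $U\ge8s/\omega$ implies $S_T\ge7s$ and $\min_tS_t\ge-3s$, and hence $S_\sigma\ge7s$. Lemma~\ref{lem.sym} gives
\[
\E_1S_\sigma\ge\tfrac23\cdot7s-\tfrac13\cdot4s\ge s .
\]
Moreover, $\xi$ is independent of $z=(z_1,\dots,z_T)$, the time $\sigma$ is a function of $z$, and
\[
\zeta_t=\sin\omega\cos(\omega z_t)+\xi_t\cos\omega\sin(\omega z_t).
\]
Given $z$, the variables $\eta\zeta_t$ are therefore independent, with means $\kappa\cos(\omega z_t)$.

We use $y-y^2\le\log(1+y)$ for $|y|\le1/2$, and $1+y\le e^y$. Since $|\zeta_t|\le1$, these give
\begin{align*}
\E_1[\log\Lambda\mid z]&\ge\kappa S_\sigma-\eta^2T,\\
\E_1[\Lambda\mid z]&=\prod_{t\le\sigma}(1+\kappa\cos(\omega z_t))\ge e^{\kappa S_\sigma-\kappa^2T},\\
\E_1[\Lambda^2\mid z]&\le\prod_{t\le\sigma}(1+2\kappa\cos(\omega z_t)+\eta^2)\le e^{2\kappa S_\sigma+\eta^2T}.
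\end{align*}
Now average over $z$. For the second line, use Jensen's inequality and $\kappa T\le\omega T/2\le s/2$. For the third, use $S_\sigma\le8s$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm.opt}]
For zCDP, set $r=\rho$ and $\eta=\sqrt{\rho/T}$. For $(\eps,\delta)$-DP, set $r=\eps$ and $\eta=\min\{1/2,\sqrt{\log(1/\delta)/(2T)}\}$. Pure DP is the case $\delta=0$ and $\eta=1/2$. Assume first that
\begin{equation}\label{eq.range}
\eta\ge2000\,r/d .
\end{equation}
Let $\omega_0=5r/(\eta s)$ and $m=\lceil2\pi/\omega_0\rceil$. Then $\omega\le\omega_0\le d/(400s)=s/T\le1/20$, so \eqref{eq.omega} holds. Since $\omega_0\le1/20$, we also have $\frac45\omega_0\le\sin\omega\le\omega_0$. Thus $4r\le\kappa s\le5r$.

Under zCDP, the Donsker--Varadhan inequality and Lemma~\ref{lem.test} give the contradiction
\[
\rho\ge\KL(\mathsf P_1\|\mathsf P_0)\ge\E_1\log\Lambda-\log\E_0\Lambda\ge3\rho .
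\]
Under $(\eps,\delta)$-DP, the measure $(\mathsf P_1-e^\eps\mathsf P_0)_+$ has mass at most $\delta$ and is dominated by $\mathsf P_1$. By Lemma~\ref{lem.test} and the Cauchy--Schwarz inequality,
\[
e^{2\eps}\le\E_1\Lambda\le e^\eps\,\E_0\Lambda+\sqrt{\delta\,\E_1\Lambda^2}\le e^\eps+e^{40}\delta^{1/4}.
\]
Since $e^{2\eps}-e^\eps>\eps$, this is a contradiction for $0\le\delta\le c_0\eps^4$ with $c_0=e^{-160}$.

So under \eqref{eq.range}, no private mechanism has error at most $s/(10\omega)$, and
\[
\frac{s}{10\omega}\ge\frac{s}{10\omega_0}=\frac{\eta dT}{20000\,r}\ge\frac T{10}.
\]
Substituting $\eta$ into $\eta dT/r$ gives the terms of the theorem that depend on $T$.

It remains to remove \eqref{eq.range}. For $d\ge d_0$ it is equivalent to $T\le T^*$, where
\[
T^*=\frac{d^2}{2000^2\rho}\quad\text{for zCDP},\qquad T^*=\frac{d^2\log(1/\delta)}{2\cdot2000^2\eps^2}\quad\text{for }(\eps,\delta)\text{-DP},
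\]
and $T^*=\infty$ for pure DP. For large $d_0$ we have $\lfloor T^*\rfloor\ge d$. If $T>T^*$, we use the task with $\lfloor T^*\rfloor$ rounds and let the score ignore the remaining rounds. The error is then $\Omega(T^*)$, which is the term that does not depend on $T$.
\end{proof}

\subsection{Datasets of Individual Records}\label{sec.records}

To prove the last sentence of Theorem~\ref{thm.opt}, we average over datasets that have the same scores, an idea used for linear queries in \cite{BDKT}. Let $\cZ$ be the set of $\{-1,0,1\}$-valued vectors indexed by transcripts. Give $y\in\cZ^n$ the score $\sum_iy_i(\tau)$, and keep the same prior. Passing to $u_0(y_i,\tau)=(1+y_i(\tau))/2$ only shifts the scores and halves all errors, so the following lemma suffices.

\begin{lemma}
Suppose that for infinitely many $n$, a mechanism on $\cZ^n$ with given privacy parameters has error $E$ for this score. Then a mechanism on the datasets $x_g$ has the same privacy parameters and error $E$.
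\end{lemma}

\begin{proof}
Fix an integer $k$, and take $n$ large enough in terms of $k$. Given $x=x_g$, build a random dataset $y$ as follows.
\begin{enumerate}
\item Include $N_z$ copies of each $z\in\cZ$, where the $N_z$ are independent and uniform on $\{1,\dots,k\}$.
\item Let $w=x-\sum_zN_zz$. For each $\tau$, include $|w(\tau)|$ copies of the unit vector at $\tau$ with sign $\sgn w(\tau)$.
\item Pad with zero vectors to size $n$, and shuffle.
\end{enumerate}
The records sum to $x$, so running the given mechanism on $y$ has error $E$.

If $x'$ is a neighbor of $x$, then $x'=x+z_0$ for some $z_0\in\cZ$. We can couple the two constructions so that, with probability $1-1/k$, we have $N'_{z_0}=N_{z_0}+1$ and all other counts agree. Then $w'=w$, and the shuffles can be coupled so that $y$ and $y'$ differ in at most one record. By joint convexity, the two views are within total variation distance $1/k$ of a pair that satisfies the privacy definition.

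There are finitely many datasets $x_g$, and the strategies form a compact set. So these mechanisms have a limit point as $k\to\infty$. Privacy and accuracy are closed conditions, so the limit has both.
\end{proof}

\section{Sample Complexity of Interactive Statistical Tasks}

For the pure DP part of Theorem~\ref{thm.rep}, we need the following lemma, which is proved in Appendix~\ref{app.pure}.

\begin{lemma}\label{lem.pure}
Let $\cM$ be a $1$-zCDP interactive mechanism on $\cZ^n$. Suppose that $e^{-B}\pi[\tau]\le\cM(x)[\tau]\le e^B\pi[\tau]$ for all $x$ and $\tau$, where $B\ge1$. Then there is a $1$-DP interactive mechanism $\cM^*$ on $N=O(B^7n^2)$ records with the following property. For all $\cD$ and $\cA$, the view of $\cM^*$ on a sample from $\cD^N$ is within total variation distance $1/10$ of the view of $\cM$ on a sample from $\cD^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.rep}]
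\emph{Lower bounds.} Take $\pi=\cM(x_0)$ for any fixed dataset $x_0$. Under $\eps$-DP we have $\cM(x)[\tau]\le e^{\eps n}\pi[\tau]$ for all $x$, so $\pi$ achieves loss at most $\mu$ with probability at least $\frac23e^{-\eps n}$. Under $\rho$-zCDP, the view of each $\cM(x)$ has KL divergence at most $\rho n^2$ from that of $\pi$. By convexity, so does its average over $x\sim\cD^n$, and \eqref{eq.change} applies.

\emph{Upper bound for zCDP.} Choose a prior that achieves loss at most $\mu$ with probability at least $e^{-d}$, for all $\cD$ and $\cA$. Let $\cD_x$ be the empirical distribution of $x$, and let $u(x,\tau)=-n\,\ell(\cD_x,\tau)$. This score has sensitivity $1$, and $\OPT_d(x)\ge-n\mu$ for every $x$.

Run Algorithm~\ref{alg.iem} with $b=1/100$ and the fixed target $v=-n\mu$. With probability at least $0.98$,
\[
\ell(\cD_x,\tau)\le\mu+O(d^2/(\rho n)).
\]
We pass from $\cD_x$ to $\cD$ by the max-information argument of \cite{DFHPRR}. For fixed $\tau$, convexity gives $\E_x\ell(\cD_x,\tau)\ge\ell(\cD,\tau)$. By McDiarmid's inequality, the event $\ell(\cD_x,\tau)<\ell(\cD,\tau)-\gamma/2$ has probability at most $e^{-\gamma^2n/2}$. Since $Q_x[\tau]\le e^R\pi[\tau]$, its probability for the actual transcript is at most $e^{R-\gamma^2n/2}$. Hence $n=O(d^2/(\gamma\rho)+d/\gamma^2)$ records give loss at most $\mu+\gamma$ with probability at least $0.97$.

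\emph{Upper bound for pure DP.} Take $\rho=1$ above. The mechanism $Q_x$ satisfies the hypothesis of Lemma~\ref{lem.pure} with $B=O(d)$. We obtain a $1$-DP mechanism on $N=O(d^{11}/\gamma^4)$ records that succeeds with probability at least $0.87$. Run it on $N$ records sampled without replacement from $\lceil2N/\eps\rceil$. This leaves the accuracy unchanged. By amplification by subsampling \cite{BBG}, the privacy parameter becomes at most $\log(1+(e-1)\eps/2)\le\eps$.
\end{proof}

\section{Implementation}

As a state machine, Algorithm~\ref{alg.iem} stores only the dataset, the history, the target $v$, and one random bit. It is a $\rho$-zCDP interactive mechanism, so the concurrent zCDP filters and odometers of \cite{Haney} can launch it for a single charge of $\rho$ and interleave it with other mechanisms.

Like the exponential mechanism, it is not efficient in general, because \eqref{eq.rec} evaluates the whole game tree. However, Theorem~\ref{thm.privacy} holds for every bounded admissible potential. One may therefore substitute a tractable potential, as is done with relaxations in online learning \cite{RSS}. The accuracy proof uses only its values on transcripts and the bound $\Phi_0\ge R-d$.

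Two quantitative questions remain open. Our lower bounds for $\cZ^n$ use extremely large $n$, so a smaller error may be possible if it is allowed to depend mildly on $n$. We also do not know the optimal exponents in Theorem~\ref{thm.rep}.

\appendix

\section{Proof of Lemma~\ref{lem.pure}}\label{app.pure}

The construction combines four known ideas: sample-and-aggregate \cite{NRS}, subsampling to make independent samples behave alike \cite{Stable}, averaging log-probabilities \cite{Amin}, and individual filters \cite{FZ}.

Let $H(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$. We use the inequalities $H(p,p'')\le2H(p,p')+2H(p',p'')$ and
\begin{equation}\label{eq.hel}
H(p,p')\le\KL(p\|p')\le\Big(2+\log\max_a\frac{p(a)}{p'(a)}\Big)H(p,p');
\end{equation}
see \cite[Lemma 4]{YB} for the upper bound. Fix an adversary.

\emph{Blocks.} A \emph{block} $y$ consists of $n$ groups of $k$ records. Let $\cS_y$ be the strategy that runs $\cM$ on one random record from each group, and let $V_y$ be its view. For every history, $\cS_y[h]$ is within a factor $e^B$ of $\pi[h]$. So the answer distributions of $\cS_y$ are within a factor $e^{2B}$ of those of $\pi$.

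Suppose that $y'$ differs from $y$ in one record, say the first record of some group. Conditioning on the choice made in that group gives
\[
V_y=\avg_iV_i,\qquad V_{y'}=V_y+(V'_1-V_1)/k .
\]
Since $\cM$ has $D_2\le2$ on neighbors, joint convexity shows that $V_1$ and $V'_1$ have $\chi^2$-divergence at most $e^2-1$ from every $V_i$. By convexity of $t\mapsto1/t$,
\[
H(V_y,V_{y'})\le\sum_\tau\frac{(V_y-V_{y'})^2}{V_y}\le\frac1{k^2}\avg_i\sum_\tau\frac{(V_1-V'_1)^2}{V_i}\le\frac{4(e^2-1)}{k^2}.
\]
Apply the Efron--Stein inequality to each $\sqrt{V_y(\tau)}$ and sum over $\tau$. For independent $y,\tilde y\sim\cD^{nk}$, this gives $\E H(V_y,V_{\tilde y})=O(n/k)$. By \eqref{eq.hel},
\[
\nu:=\E\,\KL(V_y\|V_{\tilde y})=O(Bn/k).
\]

\emph{Geometric means.} The normalized geometric mean $\bar p$ of distributions $p_j$ minimizes $\avg_j\KL(\cdot\|p_j)$. Suppose that the $p_j$ and a further distribution $p$ are all within a factor $e^{2B}$ of one reference distribution. Then $\bar p$ is within a factor $e^{4B}$ of the reference, and \eqref{eq.hel} gives
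\begin{equation}\label{eq.gm}
\begin{aligned}
H(\bar p,p)&\le2\avg_j\KL(\bar p\|p_j)+2\avg_jH(p_j,p)\\
&\le2\avg_j\KL(p\|p_j)+2\avg_jH(p_j,p)=O(B)\avg_jH(p,p_j).
\end{aligned}
\end{equation}

\emph{The mechanism.} Split the records into blocks $y_1,\dots,y_m$. In round $t$, let $p_{j,t}$ and $\pi_t$ be the answer distributions of $\cS_{y_j}$ and $\pi$, given the actual history and query. Block $j$ is \emph{retired} in round $t$ if $\sum_{i\le t}H(p_{j,i},\pi_i)>100B$. Let $\tilde p_{j,t}=\pi_t$ if block $j$ is retired, and $\tilde p_{j,t}=p_{j,t}$ otherwise. The mechanism $\cM^*$ answers from the normalized geometric mean of $\tilde p_{1,t},\dots,\tilde p_{m,t}$.

\emph{Privacy.} A retired block stays retired. So on every transcript and for every $j$,
\[
\sum_tH(\tilde p_{j,t},\pi_t)\le100B,\qquad\Big|\sum_t\log\frac{\tilde p_{j,t}(a_t)}{\pi_t(a_t)}\Big|\le B .
\]
By symmetry, assume that the changed record lies in block $m$. Let $r_t$ be the normalized geometric mean of $\tilde p_{1,t},\dots,\tilde p_{m-1,t}$. The answer distribution is $r_t^{1-1/m}\tilde p_{m,t}^{1/m}/Z_t$ for a normalizer $Z_t$. H\"older's and Jensen's inequalities give
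\[
0\le-\log Z_t\le\KL(r_t\|\tilde p_{m,t})/m .
\]
By \eqref{eq.hel}, and by \eqref{eq.gm} with $p=\pi_t$,
\[
\sum_t\KL(r_t\|\tilde p_{m,t})\le O(B)\sum_t\big(H(r_t,\pi_t)+H(\pi_t,\tilde p_{m,t})\big)=O(B^3).
\]
So the log-probability of each transcript is within $O(B^3/m)$ of
\[
\Big(1-\frac1m\Big)\sum_t\log r_t(a_t)+\frac1m\log\pi[\tau],
\]
which does not depend on block $m$. A suitable $m=O(B^3)$ therefore gives $1$-DP.

\emph{Accuracy.} Draw all records from $\cD$, and compare three joint laws of the records and the transcript:
\begin{itemize}
\item Under $\mathsf P$, the answers come from $\cS_{y_1}$. The transcript is then distributed as the view of $\cM$ on a sample from $\cD^n$.
\item Under $\mathsf P'$, they come from the normalized geometric mean of the $p_{j,t}$, ignoring retirement.
\item Under $\mathsf P^*$, they come from $\cM^*$.
\end{itemize}
The chain rule for KL divergence and \eqref{eq.hel} give
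\[
\E_{\mathsf P}\sum_tH(p_{1,t},p_{j,t})\le\nu,\qquad\E_{\mathsf P}\sum_tH(p_{1,t},\pi_t)\le B .
\]
The chain rule, \eqref{eq.hel}, and \eqref{eq.gm} with $p=p_{1,t}$ then give $\KL(\mathsf P\|\mathsf P')=O(B^2\nu)$.

Block $j$ can retire only if $\sum_tH(p_{1,t},\pi_t)>49B$ or $\sum_tH(p_{1,t},p_{j,t})>1$. By Markov's inequality, the $\mathsf P$-probability that any block retires is at most $1/49+m\nu$. The laws $\mathsf P'$ and $\mathsf P^*$ agree until a block retires. By Pinsker's inequality,
\[
\mathrm{TV}(\mathsf P,\mathsf P^*)\le2\,\mathrm{TV}(\mathsf P,\mathsf P')+\frac1{49}+m\nu\le O(B\sqrt\nu)+\frac1{49}+m\nu .
\]
This is at most $1/10$ for a suitable $k=O(B^4n)$. The total number of records is $mnk=O(B^7n^2)$. \qed

\end{document}
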